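\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{scheme}{Scheme}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Gradient Descent\\ with LDPC Moment Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Maity, Rawat and Mazumdar for distributed least squares with straggling workers. The theorem bounds the expected excess loss of the average of the iterates $\tv_1,\ldots,\tv_T$ by $RB/((1-q_D)\sqrt{T})$, where $q_D$ is the probability that decoding misses a coordinate of the gradient. We prove it, with the same learning rate and the same constant, by summing a single four-line estimate. The original proof follows the classical stochastic gradient argument, which gives this constant for the average of $\tv_0,\ldots,\tv_{T-1}$ instead. For the stated average, the bound is false for general convex losses. Our proof reaches it directly, using the fact that the trapezoid rule is exact for the gradient of a quadratic.
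\end{abstract}

\section{Introduction}
\label{sec:intro}

When a gradient is computed by many workers, a few slow ones, called \emph{stragglers}, can hold up every step of the optimization. Coding lets the master server proceed without them. One can encode the factors of a matrix-vector product~\cite{LLPPR}, the partial gradients~\cite{TLDK}, or the data and labels~\cite{KSDY}.

For the square loss, Maity, Rawat and Mazumdar~\cite{MRM} encode the second moment of the data with a low-density parity-check (LDPC) code. In each step, the master runs $D$ rounds of erasure decoding and puts a zero in every gradient coordinate that is still missing. Suppose that a coordinate is missing with probability $q_D$, that gradients have norm at most $B$, and that the initial point is within distance $R$ of a minimizer $\tv^*$. Their main result~\cite[Theorem~1]{MRM} says that, with learning rate $\eta=R/(B\sqrt{T})$, the loss $\Lc$ satisfies
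\begin{equation}
\label{eq:main}
\E\big[\Lc(\bar{\tv}_T)\big]-\Lc(\tv^*)\le\frac{RB}{(1-q_D)\sqrt{T}},
\qquad\text{where}\quad \bar{\tv}_T=\frac1T\sum_{t=1}^{T}\tv_t .
\end{equation}

\paragraph{Our contributions.}
We give a short, self-contained proof of \eqref{eq:main}. To bound the loss \emph{after} a step, one has to control both the erasures and the change of the loss along the step. We observe that, for the square loss, the two effects combine into one vector whose norm is at most $B$ for every erasure pattern. The theorem then follows from one chain of inequalities. The proof needs no auxiliary lemma, conditional expectation, variance estimate or smoothness constant, and it never passes from one average to another.

\paragraph{Comparison with other relevant works.}
The proof in~\cite{MRM} first establishes an unbiasedness lemma and then follows the classical analysis of Nemirovski et al.~\cite{NJLS}. Its last step combines an inequality summed over $t=1,\ldots,T$ with one summed over $t=0,\ldots,T-1$. Once the ranges are aligned, it proves the bound for the average of $\tv_0,\ldots,\tv_{T-1}$. For that average the classical argument can be written very briefly, and we do not claim to shorten it. Running it for one more step gives \eqref{eq:main} up to a factor $1+1/(2T)$, so the rate was never in doubt. But no argument valid for all convex losses can give \eqref{eq:main} itself. Indeed, the exact worst case found by Zamani and Glineur~\cite[Theorem~3.4 and Example~3.5]{ZG} is $\frac98RB$ when $T=1$ and $q_D=0$. We know of no earlier complete proof of \eqref{eq:main} as stated.

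Two other general methods handle the average of $\tv_1,\ldots,\tv_T$. The first adds a Lipschitz estimate that compares consecutive iterates, or the two averages, as in Davis and Drusvyatskiy~\cite{DD} and Cesari and Colomboni~\cite[Section~3.2]{CC}. This costs an extra term of order $\eta B^2$. The second, which is closest to ours, uses the optimality condition of the projection at the new iterate and absorbs the errors into $\|\tv_t-\tv_{t-1}\|^2$. We take this device from Duchi et al.~\cite{DSST}, Lan~\cite{Lan} and Dekel et al.~\cite{DGSX}; see also~\cite[Theorem~6.3]{Bubeck}. In~\cite{Lan,DGSX}, curvature and noise are estimated separately, through regularity constants of the loss and a variance bound. What we add is the single estimate \eqref{eq:z} below, which replaces both and preserves the constant.

\paragraph{Organization.}
Section~\ref{sec:sys} sets up the problem. Section~\ref{sec:main} recalls the scheme and proves the theorem. Section~\ref{sec:examples}, which the proof does not use, gives examples that explain the hypotheses.

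\section{System model and background}
\label{sec:sys}

One master and $w$ workers are given data $X\in\R^{m\times k}$ and labels $\yv\in\R^m$. They seek a minimizer $\tv^*$, over a set $\Theta\subseteq\R^k$, of the convex function
\[
\Lc(\tv)=\tfrac12\|X\tv-\yv\|^2 .
\]
Here $\|\cdot\|$ is the Euclidean norm. We have $\nabla\Lc(\tv)=M\tv-\bv$ with $M=X^TX$ and $\bv=X^T\yv$. Factoring a difference of squares gives the trapezoid identity
\begin{equation}
\label{eq:trap}
\Lc(\tv')-\Lc(\tv)=\tfrac12\ip{\nabla\Lc(\tv)+\nabla\Lc(\tv')}{\tv'-\tv}.
\end{equation}

\paragraph{Preliminary: Projections.}
The set $\Theta$ is closed and convex,\footnote{This is equivalent to the property stated just before the theorem in~\cite{MRM}, that $P_\Theta$ is non-expanding. Indeed, a set in which every point of $\R^k$ has a nearest point is closed. If $P_\Theta$ is non-expanding and $\xv$ lies on a segment with endpoints in $\Theta$, then $P_\Theta(\xv)$ is no farther than $\xv$ from either endpoint, which forces $P_\Theta(\xv)=\xv$. The converse is standard.} and $P_\Theta(\xv)$ denotes its point nearest to $\xv$. Moving from $P_\Theta(\xv)$ towards $\tv^*$ stays in $\Theta$, so it cannot decrease the squared distance to $\xv$. Differentiating at the start of this motion gives
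\begin{equation}
\label{eq:proj}
\ip{\xv-P_\Theta(\xv)}{P_\Theta(\xv)-\tv^*}\ge0\qquad\text{for all }\xv\in\R^k.
\end{equation}

\section{Encoding second moment: Convergence with approximate gradients}
\label{sec:main}

\subsection{The recovered gradient}

We first restate the straggler model and the algorithm, which are Assumption~1 and Scheme~2 of~\cite{MRM}.

\begin{assumption}[Stragglers]
\label{as:str}
In every step, each worker straggles with probability $q_0$, independently across workers and steps.
\end{assumption}

\begin{scheme}[LDPC moment encoding~\cite{MRM}]
\label{sch:ldpc}
Fix an initial point $\tv_0$ and a real LDPC code with a generator matrix $G\in\R^{w\times k}$ whose first $k$ rows form the identity. Worker $j$ stores row $j$ of $GM$. Step $t\ge1$ goes as follows.
\begin{itemize}
\item Each non-straggling worker returns its coordinate of the codeword $GM\tv_{t-1}$.
\item The master runs $D$ rounds of erasure decoding. In a round, every parity check with exactly one unknown coordinate is solved for that coordinate.
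\item For $i\le k$, the master sets $\hat g_i=(M\tv_{t-1})_i-b_i$ if coordinate $i$ is now known, and $\hat g_i=0$ otherwise. It then sets $\tv_t=P_\Theta(\tv_{t-1}-\eta\hat{\gv})$.
\end{itemize}
\end{scheme}

As in~\cite{MRM}, each of the first $k$ coordinates is taken to remain unknown with the same probability, denoted $q_D<1$ (see Remark~\ref{rem:q}). Put $\rho=1-q_D$. Let $\Lambda_t$ be the diagonal matrix with a $1$ for each coordinate known in step $t$ and a $0$ for each of the others. By these definitions,
\begin{equation}
\label{eq:update}
\tv_t=P_\Theta\big(\tv_{t-1}-\eta\Lambda_t\nabla\Lc(\tv_{t-1})\big),
\qquad \E[\Lambda_t]=\rho I .
\end{equation}
The matrix $\Lambda_t$ depends only on who straggles in step $t$, so it is independent of $\tv_{t-1}$. All random variables below take finitely many values.

\subsection{Convergence analysis}

\begin{theorem}[{\cite[Theorem~1]{MRM}}]
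\label{thm:main}
Let $R,B>0$ and $T\ge1$. Suppose that $\|\tv_0-\tv^*\|\le R$, and that $\|\nabla\Lc\|\le B$ on $\Theta$ and at $\tv_0$.\footnote{The bound at $\tv_0$ is automatic if $\tv_0\in\Theta$. It is used tacitly in~\cite{MRM}, and Example~\ref{ex:start} shows that it is needed.} Under Assumption~\ref{as:str}, Scheme~\ref{sch:ldpc} with $\eta=R/(B\sqrt{T})$ satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Fix $t$ and write $\uv=\tv_{t-1}-\tv^*$, $\vv=\tv_t-\tv^*$, $\gv=\nabla\Lc(\tv_{t-1})$ and $\hv=\nabla\Lc(\tv_t)$. The diagonal entries of $\frac\rho2I-\Lambda_t$ have absolute value at most $1-\frac\rho2$, so
\begin{equation}
\label{eq:z}
\zv:=\tfrac\rho2(\gv+\hv)-\Lambda_t\gv
\qquad\text{satisfies}\qquad
\|\zv\|\le\big(1-\tfrac\rho2\big)\|\gv\|+\tfrac\rho2\|\hv\|\le B .
\end{equation}
Therefore
\begin{align*}
\rho\,\E\big[\Lc(\tv_t)-\Lc(\tv^*)\big]
&\overset{(i)}{\le}\E\big[\rho\ip{\gv}{\uv}+\tfrac\rho2\ip{\gv+\hv}{\vv-\uv}\big]\\
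&\overset{(ii)}{=}\E\big[\ip{\Lambda_t\gv}{\vv}+\ip{\zv}{\vv-\uv}\big]\\
&\overset{(iii)}{\le}\E\big[\tfrac1\eta\ip{\uv-\vv}{\vv}+\tfrac1{2\eta}\|\uv-\vv\|^2\big]+\tfrac\eta2B^2\\
&=\tfrac1{2\eta}\big(\E\|\uv\|^2-\E\|\vv\|^2\big)+\tfrac\eta2B^2 .
\end{align*}
Here $(i)$ adds the convexity bound $\Lc(\tv_{t-1})-\Lc(\tv^*)\le\ip{\gv}{\uv}$ to \eqref{eq:trap}. Step $(ii)$ uses $\rho\,\E\ip{\gv}{\uv}=\E\ip{\Lambda_t\gv}{\uv}$, which holds because $\Lambda_t$ is independent of $\tv_{t-1}$. Step $(iii)$ uses \eqref{eq:proj} at $\xv=\tv_{t-1}-\eta\Lambda_t\gv$, together with $\ip{\zv}{\vv-\uv}\le\frac1{2\eta}\|\uv-\vv\|^2+\frac\eta2\|\zv\|^2$.

Average over $t=1,\ldots,T$. The right side telescopes, and the convexity of $\Lc$ gives
\[
\rho\,\E\big[\Lc(\bar{\tv}_T)-\Lc(\tv^*)\big]\le\frac{R^2}{2\eta T}+\frac{\eta B^2}{2}=\frac{RB}{\sqrt{T}} .\qedhere
\]
\end{proof}

\begin{remark}
If we delete the trapezoid term in $(i)$ and take $\zv=-\Lambda_t\gv$, the same chain bounds $\Lc(\tv_{t-1})$ in place of $\Lc(\tv_t)$. This recovers the classical bound for the average of $\tv_0,\ldots,\tv_{T-1}$, so the proof covers both index conventions.
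\end{remark}

\begin{remark}
\label{rem:q}
The proof uses only the definition of $q_D$. Its value comes from density evolution~\cite[Chapter~3]{RU}. For instance, let $D\ge1$, and let the Tanner graph have variable degree $l$, check degree $r$ and girth greater than $4D$. View the decoder as message passing. The messages entering a node then depend on disjoint sets of workers, so a variable-to-check message is erased after $d$ rounds with probability $x_d$, where
\[
x_0=q_0,\qquad x_d=q_0\big(1-(1-x_{d-1})^{r-1}\big)^{l-1}.
\]
Every coordinate has $q_D=q_0(1-(1-x_{D-1})^{r-1})^{l}\le x_D$. Hence \eqref{eq:main} also holds with $q_D$ replaced by $x_D$, the value given by the recursion quoted in~\cite{MRM}.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example shows why a proof must use more about the loss than convexity and the gradient bound. It is a differentiable variant of the one-step worst case in~\cite{ZG}.

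\begin{example}[A loss that is not quadratic]
Let $\delta=0.01$. Let $\phi(s)=s^2/(2\delta)$ for $|s|\le\delta$, and $\phi(s)=|s|-\delta/2$ otherwise. On $\Theta=\R^2$, the convex function $f(a,b)=0.28\,\phi(a)+0.96\,\phi(b)$ has $\|\nabla f\|\le1$ and minimum $0$ at the origin. Apply \eqref{eq:update} to $f$ with $R=B=T=1$, no erasures, and $\tv_0=(0.99,0.01)$. Then $\tv_1=(0.71,-0.95)$ and $f(\tv_1)=1.1046$, whereas the right side of \eqref{eq:main} is $1$.
\end{example}

The other two examples concern conditions that the proof in~\cite{MRM} also uses and that we have made explicit. Neither can be dropped.

\begin{example}[Unequal recovery probabilities]
Take the code $(c_1,c_2)\mapsto(c_1,c_2,c_1)$, with $D=1$ and $0<q_0<1$. The two coordinates are recovered with probabilities $\rho_1=1-q_0^2$ and $\rho_2=1-q_0$. Let
\[
\Theta=\{(s,s):|s|\le1\},\qquad \Lc(a,b)=\tfrac12(a-1)^2+\tfrac12(b+1)^2,
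\]
with $\tv_0=\tv^*=(0,0)$, $R=1$ and $B=2$. Write $\tv_t=(s_t,s_t)$ and $\Lambda_t=\mathrm{diag}(\lambda_1,\lambda_2)$. Then
\[
s_t=s_{t-1}-\tfrac\eta2\big(\lambda_1(s_{t-1}-1)+\lambda_2(s_{t-1}+1)\big),
\]
because the right side is a convex combination of $s_{t-1}$, $1$ and $-1$, and so lies in $[-1,1]$. Taking expectations gives
\[
\E[s_t]=\sigma\Big(1-\big(1-\tfrac\eta2(\rho_1+\rho_2)\big)^t\Big),
\qquad \sigma=\frac{\rho_1-\rho_2}{\rho_1+\rho_2}>0 .
\]
As $T\to\infty$ we have $\eta T\to\infty$, so the mean of $\bar s_T=\frac1T\sum_{t=1}^Ts_t$ tends to $\sigma$. The expected excess loss is $\E[\bar s_T^2]\ge(\E[\bar s_T])^2$, which does not tend to $0$.
\end{example}

\begin{example}[A large initial gradient]
\label{ex:start}
For $A>0$, let $\Theta=\{(s,s):|s|\le A\}$ and $\Lc(a,b)=A(a-b)^2+(a+b)^2/(8A)$. Then $\tv^*=(0,0)$ and $\|\nabla\Lc\|\le1$ on $\Theta$. Take $R=B=T=1$ and $\tv_0=(\frac12,-\frac12)$, where the gradient is $(2A,-2A)$. If exactly one coordinate is recovered, then $\tv_1=\pm(A,A)$ and the excess loss is $A/2$. Whenever this event has positive probability, \eqref{eq:main} fails for large $A$.
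\end{example}

\paragraph{Conclusion and future directions.}
The convergence theorem for moment encoding follows from one telescoping estimate, in which the square loss enters through convexity and the identity \eqref{eq:trap}. The code enters only through diagonal $0$--$1$ matrices that have mean $\rho I$ and are independent of the past, so the proof applies to any code and straggler model with this property. It would be interesting to know which other losses satisfy \eqref{eq:main} with the same constant.

\end{document}
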